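# A Lower Bound for Transformation Based Markov Chain Monte Carlo with Arbitrary Coordinatewise Transformations, and Its Sharpness for Well-Conditioned Latent Gaussian Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformation-based Markov chain Monte Carlo (TMCMC) moves each coordinate of a $d$-dimensional state by its own deterministic bijection. Dey and Bhattacharya obtained the optimal scaling of the additive transformation. We ask how much any other choice of transformations can gain. For the targets covered by their theory, we give a discontinuous transformation, driven by one scalar, whose spectral gap is bounded below uniformly in $d$.

Our main result shows that dependence obstructs such gains. To every positive target density we attach an explicit number $\mathcal D$, which compares its conditional densities under two orderings of the coordinates. Every TMCMC has spectral gap at most $1/(e\mathcal D)$. With $N$ tries per iteration, decorrelation takes at least a constant multiple of $\mathcal D/\log(N+1)$ iterations. This holds for all measurable coordinatewise transformations, even if the algorithm is non-reversible or adapts to its past acceptances. For strongly log-concave latent Gaussian targets with bounded condition number, we show that the best warm-start mixing time has exact order $1+D/\log(N+1)$, where $D$ is the sum of the squared off-diagonal entries of the precision matrix. For a spatial Poisson model with fixed hyperparameters, evenly spread sites and moderate counts, the order is $1+d/\log(N+1)$.

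## 1. Introduction

Optimal scaling theory tells the user of Markov chain Monte Carlo how to tune a given proposal. For random walk Metropolis (RWM) on a product of $d$ identical densities, it gives a time scale of order $d$ and an acceptance rate of 0.234 (Roberts et al., 1997). It does not say whether a different proposal would have done much better.

This question is especially natural for TMCMC (Dutta and Bhattacharya, 2014), which lets the user choose a family of bijections for each coordinate. Dey and Bhattacharya (2017), henceforth DB, describe the general method and then analyse the additive transformation. They obtain diffusion limits and the optimal acceptance rate 0.439 in three set-ups: i.i.d. coordinates, independent but non-identical coordinates, and a change of measure from a product Gaussian. They also apply the method to a spatial posterior outside these set-ups, and suggest multiple-try TMCMC for future study.

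We study what can be achieved when the transformations themselves are optimized. The usual argument for a lower bound, that long jumps are rejected and short jumps are slow, is not available. A bijection adapted to a marginal distribution can move a coordinate a long way at no cost in acceptance. Our findings are as follows.

1. In all three set-ups of DB, the dependence on $d$ can be removed, still using one scalar and independent fair signs (Theorem 3.1).
2. For every positive target density, certain explicit observables move slowly under all coordinatewise transformations (Theorem 4.1). For example, independent copies of any fixed positive non-product density need order $d$ iterations. For a Gaussian process with exponential covariance at any $d$ sites of a fixed interval, every TMCMC has spectral gap at most $6.5/(d-O(1))$.
3. For strongly log-concave latent Gaussian targets with bounded condition number, a construction matches the lower bound up to constants, uniformly in $d$ and in the number $N$ of tries (Theorem 5.1).

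The closest earlier result that we know is due to Caracciolo et al. (1994). If a Metropolis proposal is reversible for a measure $\pi_0$, they bound the autocorrelation time below by a multiple of $\operatorname{Var}_\pi\log(d\pi/d\pi_0)$. That bound changes with the proposal through $\pi_0$, and sequential updating is left untreated. Our observables depend on the target alone. They serve for all coordinatewise proposals at once, and for their compositions.

Other lower bounds concern single-site dynamics (Hayes and Sinclair, 2007), particular proposals (Lee et al., 2021a; Andrieu et al., 2024), or the rejection probability of a given chain (Brown and Jones, 2022). Pozza and Zanella (2024) showed that multiple proposals can have only a polylogarithmic benefit. For reversible Gaussian random walk schemes on well-conditioned log-concave targets, they bound the gap by a multiple of $(\log N+\log d)^2/d$. When $\mathcal D$ is of order $d$, we obtain $\log(N+1)/d$ for arbitrary coordinatewise transformations.

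Section 2 defines the class of algorithms. Section 3 treats the set-ups of DB, Section 4 general dependent targets, and Section 5 latent Gaussian targets. Section 6 compares the optimum with additive moves, Section 7 considers the spatial model, and Section 8 concludes. All proofs are in the supplementary material, whose sections carry the prefix "S-".

## 2. A brief overview of coordinatewise schemes

Throughout, $\pi$ is a positive probability density on $\mathbb R^d$. A *coordinatewise map* has the form $Tx=(T_1(x_1),\ldots,T_d(x_d))$. Each $T_i$ is, up to null sets, a measurable bijection of $\mathbb R$ with a Jacobian $j_i>0$. This means that $\int g(T_i(t))j_i(t)\,dt=\int g(t)\,dt$ for all measurable $g\ge0$. Continuity is not required. Put
$$r_T(x)=\frac{\pi(Tx)}{\pi(x)}\prod_{i=1}^d j_i(x_i).$$
A composition of coordinatewise maps is coordinatewise, and
$$r_{T'\circ T}(x)=r_{T'}(Tx)\,r_T(x).\tag{1}$$

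### 2.1 TMCMC

TMCMC draws a move type $b\in\{-1,0,1\}^d$ with probability $q(b)$ and an independent auxiliary variable $\epsilon\sim\varrho$. According to the value of $b_i$, it applies to $x_i$ a bijection indexed by $\epsilon$, its inverse, or the identity. The resulting map $T=T_{b,\epsilon}$ is accepted with probability
$$\min\Big\{1,\frac{q(-b)}{q(b)}\,r_T(x)\Big\}.$$
We allow $\epsilon$ to have any dimension. Unlike DB, we do not require the transformations to be injective in $\epsilon$, since detailed balance does not need this.

### 2.2 Multiple tries, non-reversibility and adaptation

**Definition 2.1.** An *$N$-try move* consists of a measure $\Lambda$ of mass at most $N+1$ on a space of labels $\omega$, coordinatewise maps $T_\omega$, and a function $a$, all jointly measurable, such that
$$0\le a(x,\omega)\le\sqrt{r_{T_\omega}(x)},\qquad\int a(x,\omega)\,\Lambda(d\omega)=1.\tag{2}$$
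From $x$, the move draws $\omega$ from $a(x,\omega)\Lambda(d\omega)$ and goes to $T_\omega x$. An *$N$-try scheme* is a sequence of such moves, each of which may depend measurably on the labels drawn earlier.

TMCMC is a 1-try move. Give accepted proposals the measure $\sqrt{q(b)q(-b)}\,\varrho(d\epsilon)$, whose mass is at most 1 by the Cauchy–Schwarz inequality. The inequality in (2) then follows from
$$\min\{q(b),q(-b)r\}\le\sqrt{q(b)q(-b)\,r}.$$
Rejected proposals carry the identity map and a further unit of mass.

Next suppose that $N$ pairs $(b,\epsilon)$ are drawn, possibly dependent on one another, each with law $q\otimes\varrho$. Let $\bar a(x,b,\epsilon)\le1$ be the probability of moving to the $j$-th candidate given that its pair is $(b,\epsilon)$, averaged over $j$. Suppose that the selection rule satisfies detailed balance for each transformation:
$$q(b)\,\bar a(x,b,\epsilon)=q(-b)\,r_T(x)\,\bar a(Tx,-b,\epsilon).$$
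Then $q(b)\bar a\le\min\{q(b),q(-b)r_T\}$, so this is an $N$-try move.

The definition also covers systematic scans, persistent directions, and tuning based on past acceptances. The maps may be designed with complete knowledge of $\pi$. The definition does not cover proposals in which the update of one coordinate uses the current values of others, as gradient proposals generally do.

### 2.3 Measures of efficiency

If $X_0$ and $X_n$ both have law $\pi$, define
$$\rho_n=\sup_f\operatorname{Corr}\big(f(X_0),f(X_n)\big),$$
where $f$ ranges over bounded functions of positive variance. The spectral gap of a reversible chain is $\operatorname{Gap}=1-\rho_1$.

The *warm-start mixing time* of a scheme is the least $n$ such that the law of $X_n$ is within total variation distance $1/20$ of $\pi$ for every initial law $\nu\le2\pi$. We write $\tau_N(\pi)$ for its minimum over all $N$-try schemes.

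## 3. Dimension-free TMCMC when the target density is close to a product

Let $f_1,\ldots,f_d$ be positive densities with distribution functions $F_i$, and suppose that
$$\pi(x)\propto e^{-\Psi(x)}\prod_{i=1}^df_i(x_i).$$
Draw one $\epsilon$ uniformly from $(0,1)$, draw independent fair signs $b_i$, and propose
$$x_i^*=F_i^{-1}\big(F_i(x_i)+b_i\epsilon\ \bmod 1\big).\tag{3}$$
This transformation preserves $f_i$, so the acceptance probability is $\min\{1,e^{\Psi(x)-\Psi(x^*)}\}$.

**Theorem 3.1.** *If $\Psi=0$, the TMCMC (3) has $\operatorname{Gap}\ge1/2$. More generally, suppose that $0\le\Psi(x)\le\sum_i\psi_i(x_i)$, where $\psi_i\ge0$ and $\sum_i\int\psi_if_i\le K$. Then $\operatorname{Gap}\ge e^{-4K}/7$.*

The first two set-ups of DB have $\Psi=0$. In the third (their Section 5.2.1), $f_i$ is the $N(0,\lambda_i^2)$ density, and the assumptions give
$$M_1\le\Psi^d(x)\le M_2\Big(1+\sum_i i^{2s}x_i^2\Big),\qquad\sum_{i\ge1}i^{2s}\lambda_i^2<\infty,$$
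with constants free of $d$. Taking $\Psi=\Psi^d-M_1$ yields the following.

**Corollary 3.1.** *In each of the three set-ups of DB, the gap of (3) is bounded below uniformly in $d$.*

Dimension-free gaps for proposals that preserve a reference measure are known from Hairer et al. (2014) and Vollmer (2015). Rotation of quantiles appears in Murray and Elliott (2012). Theorem 3.1 adds that a single scalar suffices, and it shows that a general lower bound must involve the dependence in $\pi$.

## 4. A lower bound for general dependent target densities

Fix any two orderings of the coordinates. Let $p_i(x)$ be the conditional density under $\pi$ of $x_i$ given the coordinates that precede it in the first ordering. Define $p_i'(x)$ likewise from the second ordering. Put
$$W_i(x)=\log\frac{p_i(x)}{p_i'(x)},\qquad\Delta(x,y)=\sum_{i=1}^d\log\cosh\frac{W_i(x)-W_i(y)}4,$$
and
$$\mathcal D=E\,\Delta(X,X')\in[0,\infty],\qquad X,X'\text{ independent with law }\pi.$$

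The reason for this choice is that a coordinatewise map contributes the same Jacobian to $p_i$ and to $p_i'$. The Jacobian therefore cancels from $W_i$, and no choice of it can compensate for a change in $W_i$.

**Theorem 4.1.** *For every positive density $\pi$, every pair of orderings, and every $N$-try scheme started from $X_0\sim\pi$,*
$$E\exp\Delta(X_0,X_n)\le(N+1)^n.$$
*In particular, $E\,\Delta(X_0,X_n)\le n\log(N+1)$.*

**Corollary 4.1.** *Let $\mathcal D>0$. If also $X_n\sim\pi$, then*
$$\rho_n\ge1-\frac{n\log(N+1)}{\mathcal D}.$$
*Every TMCMC satisfies*
$$\operatorname{Gap}\le\frac1{e\,\mathcal D}.$$
*The same gap bound holds for every Metropolis–Hastings algorithm with a positive proposal density of the form $\prod_ig_i(x_i,y_i)$.*

**Corollary 4.2.** *Let $f$ be a positive density on $\mathbb R^k$ that is not the product of its marginals, and let $\pi=f^{\otimes m}$, so that $d=km$. For the natural ordering and its reverse, $\mathcal D\ge c_fd$, where $c_f>0$ depends only on $f$.*

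Thus replacing i.i.d. coordinates by i.i.d. dependent pairs lowers the best gap from at least $1/2$ to $O(1/d)$. No smoothness or moment condition is involved.

Positivity cannot simply be dropped. The uniform law on $[0,\frac12)^2\cup[\frac12,1)^2$ is dependent, yet any number of independent copies can be resampled exactly in one coordinatewise move. In each pair, exchange the halves of both coordinates with probability $1/2$, and then rotate each coordinate uniformly within its half.

### 4.1 Gaussian target densities

For Gaussian $\pi$, let $\xi_i$ and $\xi_i'$ be the standardized residuals of $x_i$ after regression on its predecessors in the two orderings. Put
$$\theta_i^2=1-\operatorname{Corr}(\xi_i,\xi_i')^2,\qquad\Theta=\sum_i\theta_i^2.$$

**Theorem 4.2.** *For every non-degenerate Gaussian target,*
$$(3/4-\log2)\,\Theta\le\mathcal D\le\Theta/16.$$
*Hence, if $\Theta>0$, every TMCMC has $\operatorname{Gap}\le6.5/\Theta$.*

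**Corollary 4.3.** *Let $\pi$ be Gaussian with covariance $\sigma^2e^{-\alpha|z_i-z_j|}$, where $z_1<\cdots<z_d$ lie in an interval of length $R$ and $d>1+2\alpha R$. Every TMCMC satisfies*
$$\operatorname{Gap}\le\frac{6.5}{d-1-2\alpha R}.$$

## 5. Optimal complexity for latent Gaussian target densities

### 5.1 Assumptions

Let $\pi\propto e^{-U}$, where
$$U(x)=\tfrac12x^\top Bx+\sum_{i=1}^dV_i(x_i).\tag{4}$$
Here $B$ is symmetric with zero diagonal, and each $V_i$ is twice continuously differentiable. A Gaussian prior with one likelihood term per coordinate has this form, with $B$ the off-diagonal part of the prior precision. For some $\kappa\ge1$, assume:

- **(A1)** $\nabla^2U\succeq I_d$ everywhere.
- **(A2)** The operator norm of $B$ is at most $\kappa$.

Define
$$D=\sum_{i,j}B_{ij}^2,\qquad\mathcal R=\{i:E_\pi V_i''(X_i)\le\kappa\},\qquad D_\kappa=\sum_{i,j\in\mathcal R}B_{ij}^2.$$

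### 5.2 Matching lower and upper bounds

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, for every target (4) satisfying (A1) and (A2), and every $N\ge1$,*
$$\frac{c}{\kappa^4}\,\frac{D_\kappa}{\log(N+1)}\ \le\ \tau_N(\pi)\ \le\ C\Big(\kappa^4+\frac{D}{\log(N+1)}\Big).$$
*The upper bound is attained by a time-homogeneous reversible chain. For $N=1$, this chain can be taken to be a lazy TMCMC with one auxiliary variable per coordinate.*

If $I_d\preceq\nabla^2U\preceq\kappa I_d$, then (A2) holds and $D_\kappa=D$. Since $\tau_N\ge1$, we obtain the exact order.

**Corollary 5.1.** *For targets (4) with $I_d\preceq\nabla^2U\preceq\kappa I_d$,*
$$\tau_N(\pi)\asymp1+\frac{D}{\log(N+1)},$$
*with constants depending only on $\kappa$.*

The construction adds Gaussian noise to the state, draws $N$ candidates from a product approximation to the resulting conditional law, and selects a point by its importance weight. This two-stage design is that of Tjelmeland (2004); see Carigi et al. (2026) for its version with a Gaussian reference measure. The noise step also underlies the proximal sampler of Lee et al. (2021b). We show how large the noise may be in terms of $D$ and $N$, and how to carry out the step with deterministic bijections.

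## 6. Comparison with additive moves

RWM is additive TMCMC with $d$ auxiliary scalars. If $I_d\preceq\nabla^2U\preceq\kappa I_d$, then RWM with proposal variance of order $1/(\kappa d)$ has gap at least $c/(\kappa d)$ (Andrieu et al., 2024). Its lazy version therefore has warm-start mixing time $O(\kappa d)$.

For targets (4) with fixed $\kappa$, Corollary 5.1 says exactly when this order can be improved with one try.

- If $D=o(d)$, better transformations reduce it to $1+D$.
- If $D$ is of order $d$, additive moves are optimal up to a constant factor. Neither discontinuous transformations, nor non-reversibility, nor adaptation to past acceptances changes the order.

In either case, using $N$ tries divides the term $D$ by a factor of order $\log(N+1)$, and by no more. For these targets, this determines the best possible iteration count of the multiple-try extension suggested by DB.

## 7. The case of a spatial Poisson model

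In the model of Section 8 of DB, counts $y_i$ at sites $z_i\in\mathbb R^2$ are Poisson with means $M_i=t_ie^{\beta+x_i}$. The latent field $x$ has a centred Gaussian prior with covariance $\sigma^2e^{-\alpha|z_i-z_j|}$. The Hessian of the negative log-posterior is unbounded, but Theorem 5.1 needs only an averaged bound.

**Theorem 7.1.** *Fix $\beta\in\mathbb R$ and $\sigma^2,\alpha>0$, and let $\pi$ be the posterior of $x$. Suppose that, for some $C_0\ge1$, all nearest-neighbour distances and all durations $t_i$ lie in $[1/C_0,C_0]$, and $\sum_iy_i^2\le C_0d$. Then*
$$\tau_N(\pi)\asymp1+\frac d{\log(N+1)},$$
*with constants depending only on $\beta,\sigma^2,\alpha$ and $C_0$.*

## 8. Conclusion

The growth with $d$ in the diffusion limits of DB comes from the additive transformation, and can be removed for the targets that they analyse. For targets with $\mathcal D$ of order $d$, no choice of coordinatewise transformations removes it. For well-conditioned latent Gaussian targets, the quantity $D$ governs the whole range between these cases.

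Our results count iterations rather than arithmetic operations, and they refer to a fixed coordinate system. Whitening a Gaussian target, for instance, makes $\mathcal D$ zero. We have not optimized the powers of $\kappa$. We also do not know whether the upper bound of Theorem 5.1 can be attained by a single-scalar move as simple as (3).

---

# Supplementary Material

## S-1. Proof of Theorem 3.1

Let $\mu=\prod_if_i$, and let $Q$ be the proposal kernel. In the coordinates $F_i(x_i)$, the measure $\mu$ is uniform on the torus and $Q$ translates by $\epsilon b$. Thus $Q$ is $\mu$-reversible.

The character with frequency $k\in\mathbb Z^d$ is an eigenfunction. Averaging over $\epsilon$ shows that its eigenvalue is $\Pr(\sum_ib_ik_i=0)$. For $k\ne0$ this is at most $1/2$, because changing a sign $b_i$ with $k_i\ne0$ changes the sum. Hence
$$\langle g,Qg\rangle_\mu\le\tfrac12\|g\|_\mu^2\qquad\text{whenever }\textstyle\int g\,d\mu=0.\tag{5}$$
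This proves the first claim.

Now let $K>0$, $w=e^{-\Psi}$ and $G=\{\Psi\le4K\}$. Whatever the current state, each proposed coordinate has density $f_i$. Therefore $Q\Psi\le K$, and $Q(x,G^c)\le1/4$ for every $x$.

Given a bounded function $h$, subtract a constant so that $\int_Gh\,d\mu=0$. Put
$$\mathcal E_1=\tfrac12\iint_{G\times G}(h(x)-h(y))^2\min\{w(x),w(y)\}\,\mu(dx)Q(x,dy),$$
$$\mathcal E_2=\iint_{G^c\times G}(h(x)-h(y))^2\,w(x)\,\mu(dx)Q(x,dy).$$
The Dirichlet form of the chain at $h$ is at least $(\mathcal E_1+\mathcal E_2)/\int w\,d\mu$.

Applying (5) to $g=h1_G$ gives
$$\mathcal E_1\ge e^{-4K}\Big(\int_Gh^2\,Q(\cdot,G)\,d\mu-\langle g,Qg\rangle_\mu\Big)\ge\tfrac14e^{-4K}\int_Gh^2\,d\mu.$$
Next use $h(x)^2\le2(h(x)-h(y))^2+2h(y)^2$, together with $w\le1$ and the reversibility of $Q$. This gives
$$\tfrac34\int_{G^c}h^2w\,d\mu\le2\mathcal E_2+2\int_Gh^2\,Q(\cdot,G^c)\,d\mu\le2\mathcal E_2+\tfrac12\int_Gh^2\,d\mu.$$
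Consequently
$$\int h^2w\,d\mu\le\tfrac83\mathcal E_2+\tfrac53\int_Gh^2\,d\mu\le7e^{4K}(\mathcal E_1+\mathcal E_2).$$
Since $\operatorname{Var}_\pi h\le\int h^2w\,d\mu\big/\int w\,d\mu$, the theorem follows. ∎

## S-2. Proofs of the results of Section 4

### S-2.1 An inequality for a single map

Factorizing a Hellinger integral into conditional terms is classical; see Jacod and Shiryaev (2003, Chapter IV). We do this along two orderings and compare the results.

**Lemma S-2.1.** *For every coordinatewise map $T$,*
$$\int e^{\Delta(x,Tx)}\sqrt{r_T(x)}\,\pi(x)\,dx\le1.$$

*Proof.* Put $\tilde p_i(x)=p_i(Tx)j_i(x_i)$. Because $T$ is coordinatewise, $\tilde p_i$ depends only on $x_i$ and its predecessors in the first ordering, and it integrates to 1 in $x_i$. Also $\prod_ip_i=\pi$ and $\prod_i\tilde p_i=r_T\pi$.

Let $u_i=\frac12\log(\tilde p_i/p_i)$, so that $\sqrt{p_i\tilde p_i}\,\cosh u_i=(p_i+\tilde p_i)/2$. Integrating out the coordinates from last to first gives
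$$\int\sqrt{r_T}\;\pi\prod_i\cosh u_i\;dx=\int\prod_i\frac{p_i+\tilde p_i}2\;dx=1.\tag{6}$$
The same identity holds for the functions $u_i'$ built from the second ordering.

The Jacobians cancel in the difference:
$$u_i-u_i'=\tfrac12\big(W_i(Tx)-W_i(x)\big).$$
Moreover, for all real $u,u'$,
$$\cosh u\cosh u'=\tfrac12\big(\cosh(u+u')+\cosh(u-u')\big)\ge\cosh^2\frac{u-u'}2.$$
It follows that
$$e^{\Delta(x,Tx)}\le\Big(\prod_i\cosh u_i\Big)^{1/2}\Big(\prod_i\cosh u_i'\Big)^{1/2}.$$
The Cauchy–Schwarz inequality and (6) complete the proof. ∎

### S-2.2 Proof of Theorem 4.1

For a label sequence $\omega=(\omega_1,\ldots,\omega_n)$, let $T_\omega$ be the composition of the corresponding maps. The measure
$$\Lambda^{(n)}(d\omega)=\Lambda_1(d\omega_1)\,\Lambda_2(d\omega_2\mid\omega_1)\cdots\Lambda_n(d\omega_n\mid\omega_1,\ldots,\omega_{n-1})$$
does not depend on the initial state, and its mass is at most $(N+1)^n$.

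By (2) and (1), the density of the label sequence with respect to $\Lambda^{(n)}$, given $X_0=x$, is at most $\sqrt{r_{T_\omega}(x)}$. Tonelli's theorem and Lemma S-2.1 give
$$Ee^{\Delta(X_0,X_n)}\le\int\Lambda^{(n)}(d\omega)\int e^{\Delta(x,T_\omega x)}\sqrt{r_{T_\omega}(x)}\,\pi(x)\,dx\le(N+1)^n.$$
The second assertion follows from Jensen's inequality. ∎

### S-2.3 Proofs of Corollaries 4.1 and 4.2

For every bounded $f$,
$$E\big(f(X_0)-f(X_n)\big)^2\ge(1-\rho_n)\,E\big(f(X)-f(X')\big)^2.$$
Apply this to $\cos(tW_i/4)$ and $\sin(tW_i/4)$, and add the two inequalities. We obtain
$$E\Big[1-\cos\frac{t(W_i(X_0)-W_i(X_n))}4\Big]\ge(1-\rho_n)\,E\Big[1-\cos\frac{t(W_i(X)-W_i(X'))}4\Big].$$
Integrate in $t$ using the classical formula
$$\log\cosh u=\int_0^\infty\frac{1-\cos tu}{t\sinh(\pi t/2)}\,dt,$$
in which $\pi$ denotes the usual constant. Summing over $i$ gives
$$E\,\Delta(X_0,X_n)\ge(1-\rho_n)\,\mathcal D.\tag{7}$$
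Theorem 4.1 now gives the bound on $\rho_n$.

For TMCMC, rejections contribute nothing to $E\Delta(X_0,X_1)$, and the accepted labels have mass at most 1. Since $\Delta\le e^{\Delta-1}$, Lemma S-2.1 gives $E\Delta(X_0,X_1)\le1/e$. The gap bound follows from (7).

For a product proposal, repeat the proof of Lemma S-2.1 with the pair $(x_i,y_i)$ as the $i$-th coordinate. Replace $p_i$ and $\tilde p_i$ by $p_i(x)g_i(x_i,y_i)$ and $p_i(y)g_i(y_i,x_i)$. The factors $g_i$ cancel from $u_i-u_i'$, so
$$\iint e^{\Delta(x,y)}\Big(\pi(x)\pi(y)\prod_ig_i(x_i,y_i)g_i(y_i,x_i)\Big)^{1/2}dx\,dy\le1.$$
The square root dominates the stationary density of accepted transitions. Hence again $E\Delta(X_0,X_1)\le1/e$, which completes the proof of Corollary 4.1.

In Corollary 4.2, independence of the blocks gives $\mathcal D(\pi)=m\,\mathcal D(f)$. Suppose that $\mathcal D(f)=0$. Then each $W_i$ is constant almost everywhere, so $f(x_i\mid x_{<i})$ is a constant multiple of $f(x_i\mid x_{>i})$. Since $f$ is positive, this holds Lebesgue-almost everywhere. Thus $f(x_i\mid x_{<i})$ does not depend on $x_{<i}$, and $f$ is a product, contrary to assumption. ∎

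### S-2.4 Proofs of Theorem 4.2 and Corollary 4.3

Up to an additive constant, $W_i=(\xi_i'-\xi_i)(\xi_i'+\xi_i)/2$. The two factors are independent centred Gaussians, so this has the law of $\theta_iZ_1Z_2$ with $Z_1,Z_2$ independent standard normals.

The characteristic function of $Z_1Z_2$ is $(1+t^2)^{-1/2}$. Hence $|W_i(X)-W_i(X')|$ has the law of $\theta_i\zeta$, where $\zeta$ is standard exponential.

The function $t\mapsto\log\cosh\sqrt t$ is concave. For $\theta\in[0,1]$ this gives
$$\theta^2\log\cosh u\le\log\cosh(\theta u)\le\theta^2u^2/2.$$
Now $E\zeta^2=2$, and
$$E\log\cosh(\zeta/4)=\int_0^\infty e^{-4u}\tanh u\,du=\frac12\int_0^1\frac{t(1-t)}{1+t}\,dt=\frac34-\log2.$$
This proves the bounds on $\mathcal D$. The gap bound follows because $e(3/4-\log2)>1/6.5$.

For Corollary 4.3, use the natural ordering and its reverse. Put $c_i=e^{-\alpha(z_{i+1}-z_i)}$ for $1\le i<d$, and $c_0=c_d=0$. By the Markov property, after centring, the two residuals are proportional to $x_i-c_{i-1}x_{i-1}$ and $x_i-c_ix_{i+1}$. Their squared correlation is $(1-c_{i-1}^2)(1-c_i^2)$. Thus, for $i<d$,
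$$\theta_i^2\ge c_i^2\ge1-2\alpha(z_{i+1}-z_i).$$
Summing gives $\Theta\ge d-1-2\alpha R$. ∎

## S-3. Proof of Theorem 5.1

A density $\nu$ is *$\lambda$-strongly log-concave* if $-\nabla^2\log\nu\succeq\lambda I$. We use three standard facts about such densities.

- **(F1)** $\operatorname{Var}_\nu h\le\lambda^{-1}E_\nu|\nabla h|^2$. In particular, $\operatorname{Cov}(\nu)\preceq\lambda^{-1}I$ (Brascamp and Lieb, 1976).
- **(F2)** $\operatorname{KL}(\nu'\,\|\,\nu)\le(2\lambda)^{-1}E_{\nu'}|\nabla\log(\nu'/\nu)|^2$ (Bakry and Émery, 1985).
- **(F3)** $E_\nu|h-E_\nu h|\le\sqrt{2/\lambda}\;E_\nu|\nabla h|$ for Lipschitz $h$. This follows from the Gaussian inequality of Pisier (1986) and the contraction theorem of Caffarelli (2000).

Throughout this section, $L=\log(N+1)$.

### S-3.1 The lower bound

*Step 1: choice of the orderings.* For $i\in\mathcal R$, put $n_i^2=\sum_{j\in\mathcal R}B_{ij}^2$. Then $n_i\le\kappa$ and $\sum_{i\in\mathcal R}n_i^2=D_\kappa$.

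Let $\delta=1/(32\kappa^2)$. Form $S_0\subset\mathcal R$ by including each index independently with probability $\delta$, and set
$$S=\Big\{i\in S_0:\ n_i>0,\ \sum_{k\in S_0}B_{ik}^2\le2\delta n_i^2\Big\}.$$
Since $B_{ii}=0$, Markov's inequality gives $\Pr(i\in S)\ge\delta/2$ whenever $n_i>0$. We can therefore fix a set $S$ such that
$$\sum_{i\in S}n_i^2\ge\frac{D_\kappa}{64\kappa^2},\qquad\sum_{k\in S}B_{ik}^2\le\frac{n_i^2}{16\kappa^2}\quad(i\in S).\tag{8}$$
Let the first ordering list $S$ last, and let the second list $S$ first.

*Step 2: a mixed difference of $W_i$.* Fix $i\in S$. Let $v$ be the unit vector proportional to the restriction of $Be_i$ to $\mathcal R\setminus S$. By (8),
$$(Bv)_i\ge\sqrt{15/16}\;n_i\ge3n_i/4.$$

Let $J\subset S$ consist of the indices that follow $i$ in the first ordering. The logarithm of the marginal density of $x_{J^c}$ is
$$-\sum_{j\notin J}V_j(x_j)+\Gamma(x_{J^c})+\text{constant},$$
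where
$$\Gamma(x_{J^c})=\log\int\exp\Big(-\tfrac12x^\top Bx-\sum_{k\in J}V_k(x_k)\Big)\,dx_J.$$
Both $e_i$ and $v$ vanish on $J$. Differentiation under the integral gives
$$\partial_i\partial_v\Gamma=-(Bv)_i+(Be_i)_J^\top\operatorname{Cov}(X_J\mid x_{J^c})\,(Bv)_J.$$
By (A1) and (F1), the conditional covariance is at most the identity. By (8) and (A2), the last term is then at most $n_i/4$ in absolute value. Hence $\partial_i\partial_v\Gamma\le-n_i/2$ everywhere.

The function $W_i-\Gamma$ is a sum of terms, each of which is constant along $e_i$ or along $v$. Indeed, each $V_j$ involves one coordinate, the normalizing factor of $p_i$ does not involve $x_i$, and $p_i'$ involves only $x_S$. Therefore, for all $x$ and all $h>0$,
$$W_i(x+he_i+hv)-W_i(x+he_i)-W_i(x+hv)+W_i(x)\le-n_ih^2/2.\tag{9}$$

*Step 3: $W_i$ is not concentrated.* We use a rectangle argument of the kind found in Carbery et al. (1999). If $z$ is supported on $\mathcal R$, integration by parts along $z$ gives
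$$E_\pi(\partial_zU)^2=E_\pi\big[z^\top\nabla^2U\,z\big]\le2\kappa|z|^2.$$
For $X\sim\pi$, the total variation distance between the laws of $X+z$ and $X$ is thus at most $\frac12E_\pi|\partial_zU|\le\sqrt{\kappa/2}\,|z|$.

Take $h=1/(15\sqrt\kappa)$. The distances for the three shifts $he_i$, $hv$ and $he_i+hv$ add up to at most $(1+\sqrt2)/15<1/5$.

Let $m_i$ be a median of $W_i$ under $\pi$, and put
$$\eta_i=\frac{n_ih^2}{10}=\frac{n_i}{2250\,\kappa},\qquad\mathcal A=\{|W_i-m_i|>\eta_i\}.$$
The right side of (9) equals $-5\eta_i$, so at least one of the four points in (9) lies in $\mathcal A$. A union bound with $x=X$ gives $1\le4\pi(\mathcal A)+1/5$. Thus $\pi(\mathcal A)\ge1/5$.

*Step 4: conclusion.* One of the sets $\{W_i>m_i+\eta_i\}$ and $\{W_i<m_i-\eta_i\}$ has probability at least $1/10$. Suppose it is the first; the other case is symmetric.

Let $n$ be the warm-start mixing time of any $N$-try scheme. The law $\pi(\cdot\mid W_i\le m_i)$ is at most $2\pi$. Started from it, the scheme has $W_i(X_n)>m_i+\eta_i$ with probability at least $1/10-1/20$. Hence, when $X_0\sim\pi$,
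$$\Pr\big(|W_i(X_n)-W_i(X_0)|>\eta_i\big)\ge1/40\qquad(i\in S).$$
Since $\log\cosh u\ge u^2/3$ for $|u|\le1$, Theorem 4.1 and (8) give
$$nL\ge\frac1{40}\sum_{i\in S}\frac{\eta_i^2}{48}\ge\frac{c\,D_\kappa}{\kappa^4}.$$
∎

### S-3.2 The upper bound

Translate the coordinates so that $\pi$ has mean zero. This preserves the form (4), the matrix $B$ and the assumptions. Put $H(x)=-\frac12x^\top Bx$ and $\mu\propto\prod_ie^{-V_i(x_i)}$. Then $\pi\propto e^H\mu$, and $V_i''\ge1$ by (A1). Set
$$s=\frac1{100},\qquad\gamma^{-2}=C_1\Big(\kappa^4+\frac DL\Big),$$
where $C_1\ge1$ is a large absolute constant.

Let $Y=X+\gamma Z$, with $Z$ an independent standard Gaussian vector. Write $\pi_y$ and $\mu_y$ for the conditional laws of $X$ given $Y=y$ when $X\sim\pi$ and $X\sim\mu$, respectively. Both are $(1+\gamma^{-2})$-strongly log-concave, and $\mu_y$ is a product measure.

Define a kernel $P$ as follows. From $X^0=x$, draw $Y$. Then draw $X^1,\ldots,X^N$ independently from $\mu_Y$, and move to $X^j$, $0\le j\le N$, with probability proportional to $e^{H(X^j)}$. If $X^0\sim\mu$, the $N+1$ points are exchangeable. It follows that $P$ is $\pi$-reversible.

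We analyse $P$ in Steps 1–3, where $X\sim\pi$. In Step 4 we replace it by coordinatewise maps.

*Step 1: the weights are rarely large.* Let $w_y=d\pi_y/d\mu_y$, which is proportional to $e^H$, and let $G_y=\{w_y\le N+1\}$.

The function $\varphi(t)=t-1+e^{-t}$ is non-negative, and $\varphi(t)\ge t/4$ for $t\ge\log2$. Also $\int\varphi(\log w_y)\,d\pi_y=\operatorname{KL}(\pi_y\|\mu_y)$. Writing $\bar x(y)$ for the mean of $\pi_y$, we deduce from (F2) and (F1) that
$$\pi_y(G_y^c)\le\frac{2\gamma^2}L\int|Bx|^2\,\pi_y(dx)\le\frac{2\gamma^2}L\big(|B\bar x(y)|^2+D\big).\tag{10}$$

By (F1), $E|BX|\le\sqrt D$ and $\operatorname{Var}|BX|\le\kappa^2$. The conditional Jensen inequality then gives
$$E\big(|B\bar x(Y)|-\sqrt D\big)_+^2\le\kappa^2.$$

Call $y$ *good* if $\pi_y(G_y^c)\le s/4$, and put $t^2=sL/(32\gamma^2)$. If $|B\bar x(y)|\le\sqrt D+t$, the right side of (10) is at most $6/C_1+s/8$. For $C_1$ large, such a $y$ is good, and
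$$\Pr(Y\text{ is not good})\le\frac{\kappa^2}{t^2}\le\frac{32\,\gamma}{sL\sqrt{C_1}}\le\frac{s\gamma}{16}.\tag{11}$$

*Step 2: isoperimetry.* Let $A$ satisfy $s<\pi(A)\le1/2$, and put $g(y)=\pi_y(A)$. By (F1),
$$|\nabla g(y)|=\gamma^{-2}\,|\operatorname{Cov}_{\pi_y}(1_A,X)|\le\frac1{2\gamma}.$$
The negative log-density of $Y$ has Hessian
$$\gamma^{-2}I_d-\gamma^{-4}\operatorname{Cov}(\pi_y)\succeq(1+\gamma^2)^{-1}I_d.$$
So the law of $Y$ is $\frac12$-strongly log-concave.

Let $\mathcal B=\{s/2<g<3/4\}$. We claim that
$$\Pr(Y\in\mathcal B)\ge s\gamma/8.\tag{12}$$
This is clear if the probability exceeds $s/4$. Otherwise, the bounds $s<Eg(Y)\le1/2$ imply that both $\{g(Y)\ge3/4\}$ and $\{g(Y)\le s/2\}$ have probability at least $s/4$. Let $\tilde g$ be $g$ truncated to $[s/2,3/4]$. Then (F3) gives
$$\frac s8\le E\big|\tilde g(Y)-E\tilde g(Y)\big|\le2E|\nabla\tilde g(Y)|\le\frac{\Pr(Y\in\mathcal B)}\gamma,$$
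which proves (12).

*Step 3: conductance.* Given $Y=y$, the probability that the current state is in $A$ and the next state is in $A^c$ equals
$$\int_A\int_{A^c}E\Big[\frac N{w_y(x)+w_y(x')+\sum_{j=2}^Nw_y(X^j)}\Big]\,\pi_y(dx')\,\pi_y(dx).$$
As is usual for importance resampling (see Andrieu et al., 2018), apply Jensen's inequality with $Ew_y(X^j)=1$. For $x,x'\in G_y$, the expectation is at least $N/(3N+1)\ge1/4$.

For good $y\in\mathcal B$ we have $\pi_y(A\cap G_y)\ge s/4$ and $\pi_y(A^c\cap G_y)\ge1/5$. By (11) and (12),
$$\int_AP(x,A^c)\,\pi(dx)\ge\frac14\cdot\frac s4\cdot\frac15\cdot\frac{s\gamma}{16}=\frac{s^2\gamma}{1280}.$$

We now use Corollary 1.5 of Lovász and Simonovits (1993). For a lazy reversible kernel $\bar P$ with atomless stationary law $\pi$, define
$$\Phi_s=\inf_{s<\pi(A)\le1/2}\frac{\int_A\bar P(x,A^c)\,\pi(dx)}{\pi(A)-s}.$$
If $|\nu(A)-\pi(A)|\le s$ whenever $\pi(A)\le s$, their result gives
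$$\|\nu\bar P^n-\pi\|_{TV}\le s+(1-\Phi_s^2/2)^n.$$
Every $\nu\le2\pi$ satisfies this hypothesis. For $\bar P=(I+P)/2$ we have $\Phi_s\ge s^2\gamma/1280$. Hence there is an $n\le C\gamma^{-2}$ such that
$$\|\nu\bar P^n-\pi\|_{TV}\le1/50\qquad\text{for all }\nu\le2\pi.\tag{13}$$

*Step 4: realization by bijections.* Now let $X\sim\mu$, and let $F_i$ and $\bar F_i$ be the distribution functions of $X_i$ and $Y_i$. The pair $(F_i(X_i),\bar F_i(Y_i))$ has a density $k_i$ on the unit square, with uniform marginals.

Divide $(0,1)$ into $m$ equal cells. Let $k_i^m$ be obtained by averaging $k_i$ over products of cells, so that $k_i^m\to k_i$ in $L^1$ as $m\to\infty$. The values of $k_i^m/m$ form a doubly stochastic matrix. By Birkhoff's theorem, this matrix is the expectation of a random permutation matrix.

Let $\phi_i$ permute the cells by that random permutation, and then rotate within each cell by an independent uniform amount. Then $\phi_i$ is a bijection that preserves Lebesgue measure. For fixed $u$ and $v$, the point $\phi_i(u)$ has density $k_i^m(u,\cdot)$, and $\phi_i^{-1}(v)$ has density $k_i^m(\cdot,v)$.

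Take independent copies $\phi_i^j$, for $1\le i\le d$ and $0\le j\le N$, and set
$$T_i^j=F_i^{-1}\circ(\phi_i^j)^{-1}\circ\phi_i^0\circ F_i.$$
Then $T^0$ is the identity. Each $T^j$ is a coordinatewise map that preserves $\mu$, so $r_{T^j}(x)=e^{H(T^jx)-H(x)}$.

Let $P_m$ move from $x$ to $T^jx$ with probability proportional to $e^{H(T^jx)}$. This probability is at most $\min\{1,r_{T^j}(x)\}\le\sqrt{r_{T^j}(x)}$. Take $\Lambda$ to be the law of the maps multiplied by counting measure on $\{0,\ldots,N\}$. Then $P_m$ is an $N$-try move, and so is $\bar P_m=(I+P_m)/2$.

The kernel $P_m$ is exactly $P$ with each $k_i$ replaced by $k_i^m$. It is therefore $\pi$-reversible by the same exchangeability argument. When $X^0\sim\mu$, the joint law of the $N+1$ points and the intermediate point has, in quantile coordinates, density $\prod_{i,j}k_i^m(u_i^j,v_i)$. This converges in $L^1$ to $\prod_{i,j}k_i(u_i^j,v_i)$.

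It follows that $\|P_m(x,\cdot)-P(x,\cdot)\|_{TV}\to0$ in $\mu$-probability. Since $\pi\ll\mu$, the convergence also holds in $L^1(\pi)$. Both lazy kernels preserve the condition $\nu\le2\pi$, so telescoping gives
$$\|\nu\bar P_m^n-\nu\bar P^n\|_{TV}\le2n\int\|P_m(x,\cdot)-P(x,\cdot)\|_{TV}\,\pi(dx).$$
For large $m$, the right side is below $1/50$. Together with (13), this proves the upper bound.

When $N=1$, we may use the acceptance probability $\min\{1,r\}$ in place of $r/(1+r)$ throughout. This keeps reversibility and only increases the flow in Step 3. The maps $T_i^1$ are independent, and each has the same law as its inverse. Attaching fair signs $b_i$ therefore leaves the kernel unchanged, and it is a TMCMC in the sense of Section 2.1. ∎

## S-4. Proof of Theorem 7.1

In this section, $c$ and $C$ denote positive constants depending only on $\beta,\sigma^2,\alpha$ and $C_0$. Let $\Sigma$ be the prior covariance matrix.

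*The prior is well conditioned.* The sites are $1/C_0$-separated, so the row sums of $\Sigma$ are bounded. Thus $\Sigma\preceq CI_d$.

For the reverse bound, take a smooth non-zero function $\chi$ supported in the disc of radius $1/(2C_0)$. The spectral density of the covariance function is proportional to $(\alpha^2+|\omega|^2)^{-3/2}$, so it dominates $c|\hat\chi(\omega)|^2$. By Plancherel's theorem and disjointness of the supports,
$$u^\top\Sigma u\ge c\int\Big|\sum_iu_i\,\chi(z-z_i)\Big|^2dz\ge c|u|^2.$$

After rescaling $x$ by a constant, we may assume that $I_d\preceq\Sigma^{-1}\preceq\kappa_0I_d$ with $\kappa_0\le C$. The negative log-likelihood $\Psi=\sum_i(M_i-y_i\log M_i)$ is convex. The posterior therefore has the form (4) and satisfies (A1), with $\|B\|\le\kappa_0$ and $V_i''\le\kappa_0+CM_i$.

*The quantity $D$ is of order $d$.* Let $z_j$ be a nearest neighbour of $z_i$. The $(i,j)$ entry of the identity $\Sigma^{-1}\Sigma=I_d$ reads
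$$(\Sigma^{-1})_{ii}\,\Sigma_{ij}=-(B\Sigma)_{ij}.$$
Since $(\Sigma^{-1})_{ii}\ge1$ and $\|\Sigma\|\le1$, this gives $|Be_i|\ge\Sigma_{ij}\ge c$. Hence $cd\le D\le\kappa_0^2d$.

*Most coordinates lie in $\mathcal R$.* Under the prior, $\Psi$ and $e^{-\Psi}$ have non-positive covariance. Therefore
$$E_\pi\Psi\le E_{\mathrm{prior}}\Psi\le Cd.$$
Also $y\log M\le y\sqrt M\le(M+y^2)/2$, so $\sum_iM_i\le2\Psi+\sum_iy_i^2$. It follows that $\sum_iE_\pi V_i''\le Cd$.

At most $Cd/\kappa$ indices thus lie outside $\mathcal R$. Every row of $B$ has squared norm at most $\kappa_0^2$, so
$$D_\kappa\ge D-2\kappa_0^2\,Cd/\kappa.$$
For a sufficiently large constant $\kappa\ge\kappa_0$, this is at least $D/2$. Theorem 5.1 and the bound $\tau_N\ge1$ complete the proof. ∎
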